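\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\EE{\mathsf{E}}

\title{\LARGE \bf
A Short Proof of Threshold Optimality in Restart POMDPs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Avrachenkov, Piunovskiy and Zhang proved that a Restart POMDP (Partially Observable Markov Decision Process) with a Borel state space and deteriorating costs has an optimal policy of threshold type in the time since the last restart. They reach the average cost result through uniform estimates for the discounted problems and a vanishing discount limit. We give an elementary proof under the same assumptions by writing the optimal policy down: restart once the predicted state cost of the next step reaches a level $\lambda$. The intermediate value theorem supplies $\lambda$, and a telescoping sum shows optimality among all policies. The average cost proof uses neither discounting nor any existence theorem of dynamic programming. We also recover the discounted and total cost theorems, the monotonicity of the threshold in the state, and the uniform bounds, with constants at least as good.
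\end{abstract}

\section{Introduction}

In maintenance and in status updating, one often has to decide how long to leave a system running unobserved before paying to reset it. The Restart POMDP of Avrachenkov, Piunovskiy and Zhang \cite{APZ26} models this decision on a general Borel state space. All that the controller knows is the state $x$ seen at the last restart and the number $k$ of steps taken since. It is proved in \cite{APZ26} that, if the expected state cost deteriorates with time, one may restart exactly when $k$ reaches a threshold depending on $x$ without losing optimality.

The main result, to which the analysis there leads, is the average cost theorem \cite[Theorem 5]{APZ26}. It adds an ergodicity condition and a condition that makes restarting worthwhile, and it gives a bounded optimal threshold. Its proof has four stages. Value iteration yields discounted thresholds. These are bounded uniformly for discount factors near one, with a separate argument to exclude infinite thresholds. The relative value functions are bounded next. Finally, Sch\"al's vanishing discount theorem \cite{S93} is applied and a limit is extracted along subsequences.

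Our contribution is a proof that needs none of these stages. We restart when the predicted state cost $(P^{k+1}F)(x)$ is at least $\lambda$, where $\lambda$ solves a scalar equation written in terms of the model data. Lemma~\ref{lem:key} compares this rule with an arbitrary policy, using only $y=y^+-(-y)^+$ and a telescoping sum. The two additional assumptions say that the scalar equation has a root. \emph{The whole proof of the average cost theorem consists of Section~\ref{sec:rule} and Section~\ref{sec:avg}.} The remaining subsections recover Theorems 1--4 of \cite{APZ26}. For the discounted criterion, the proof in \cite{APZ26} is already short once a general theorem on value iteration is granted. The gain in that case is that we do without this theorem and obtain the solution in closed form.

We now turn to earlier work. Threshold results for Markovian replacement go back to \cite{D63}, and finite-state partially observable models with restarts are treated in \cite{AM22}; see \cite{APZ26} for further references. The ideas behind our proof are classical. One-step look-ahead rules come from the monotone case of optimal stopping \cite{CRS71}. Replacing a unit when its marginal cost reaches a level determined by a scalar equation is a well-known principle of replacement theory \cite{B78,B80,AB86}. The closest results that we know concern the age of information. In \cite[Theorem 1]{TM19}, the average cost problem is solved for a deterministic age process with a single restart state, and our equation (\ref{eq:root}) then reduces to the condition given there. In \cite[Theorem 1]{SC19}, a rule of the same form is shown to be optimal in a sampling problem, among policies with regenerative inter-sampling times. Telescoping a bounded solution of the optimality equation is the standard verification argument \cite{R68}. What we add is the explicit function (\ref{eq:u}), which makes these ideas work for the Restart POMDP with an arbitrary restart distribution and arbitrary policies. None of the results just cited is used in the proofs.

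\section{Restart POMDP}

We use the model and the notation of \cite{APZ26}. The hidden state $X_t$ lies in a Borel space ${\bf X}$, and $X_0$ is observed. At each time the controller picks $A_t\in{\bf A}=\{n,r\}$:
\begin{itemize}
\item after $n$ (no intervention), $X_{t+1}$ is drawn from a Markov kernel $P(\cdot\mid X_t)$ and nothing is observed;
\item after $r$ (restart), $X_{t+1}$ is drawn from a fixed distribution $\nu$, independently of the past, and is observed.
\end{itemize}
Step $t$ costs $F(X_t)+G(A_t)$, where $F:{\bf X}\to[0,\infty]$ is measurable and $G(n),G(r)\in[0,\infty)$. We put $\Delta G:=G(r)-G(n)$, which may have either sign, and $\nu F:=\int F\,d\nu$. As usual, $y^+:=\max\{y,0\}$ and $\inf\emptyset:=\infty$.

\section{The Belief MDP}

If $x$ was observed $k$ steps ago and no restart has occurred since, the hidden state has conditional law $P^k(\cdot\mid x)$. The expected state cost is then
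\[
f(x,k):=(P^kF)(x).
\]
This gives the fully observed MDP in terms of which the theorems of \cite{APZ26}, and ours, are stated. Its state space is ${\bf S}:={\bf X}\times\mathbb N_0$ and its one-step cost is $c(s,a):=f(s)+G(a)$. Its transition kernel $Q$ acts on functions $v$ on ${\bf S}$ by
\begin{align*}
(Qv)(x,k;n)&=v(x,k+1),\\
(Qv)(x,k;r)&=\langle v\rangle:=\int_{\bf X}v(z,0)\,\nu(dz).
\end{align*}
Let $S_t$ be the state at time $t$. For a policy $\pi$, possibly randomized and history dependent, and $\gamma\in(0,1]$, put
\begin{align*}
V^\pi_\gamma(s)&:=\EE^\pi_s\sum_{t=0}^\infty\gamma^tc(S_t,A_t),\\
J^\pi(s)&:=\limsup_{N\to\infty}\frac1N\,\EE^\pi_s\sum_{t=0}^{N-1}c(S_t,A_t).
\end{align*}
Write $V_\gamma$ and $J$ for the infima over $\pi$. A policy that attains the first (second) infimum at every $s\in{\bf S}$ is $\gamma$-discounted (average) optimal. The choice $\gamma=1$ gives the total cost.

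\begin{definition}
Given a measurable $k^\star:{\bf X}\to\mathbb N_0\cup\{\infty\}$, the \emph{threshold policy} with threshold $k^\star$ is the deterministic stationary policy that selects $r$ at $(x,k)$ if and only if $k\ge k^\star(x)$.
\end{definition}

\section{Threshold policies for the $\gamma$-discounted cost}

In this section we introduce the look-ahead rule and compare it with an arbitrary policy over a finite horizon. The comparison allows $\gamma=1$, so it also serves the average cost criterion. We then solve the discounted problem.

\subsection{The look-ahead rule}\label{sec:rule}

\begin{assumption}[Cost deterioration]\label{ass:det}
$PF\ge F$ on ${\bf X}$.
\end{assumption}
\smallskip

Applying $P^k$ to this inequality shows that $f(x,k)$ is nondecreasing in $k$. For $\lambda\in\mathbb R$, let $\varphi_\lambda$ be the policy that restarts at $(x,k)$ if and only if $f(x,k+1)\ge\lambda$. Under Assumption~\ref{ass:det} it is a threshold policy, with threshold
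\begin{equation}\label{eq:kappa}
\kappa_\lambda(x):=\inf\{k\in\mathbb N_0: f(x,k+1)\ge\lambda\}.
\end{equation}

Fix $\gamma\in(0,1]$. An action affects the next state cost and not the current one, so we charge it
\[
b(s,a):=G(a)+\gamma(Qf)(s,a),
\]
and we put $B_N^\pi(s):=\EE^\pi_s\sum_{t=0}^{N-1}\gamma^tb(S_t,A_t)$. Regrouping nonnegative terms gives
\begin{equation}\label{eq:shift}
f(s)+B_N^\pi(s)=\EE^\pi_s\Big[\sum_{t=0}^{N-1}\gamma^tc(S_t,A_t)+\gamma^Nf(S_N)\Big].
\end{equation}

To choose the level $\lambda$, define
\begin{equation}\label{eq:u}
u(x,k):=\sum_{j=1}^\infty\gamma^j\big(\lambda-f(x,k+j)\big)^+ .
\end{equation}
This function depends on $\gamma$ and $\lambda$. It is the amount that can still be saved by waiting, relative to a state cost of $\lambda$ per step. When $\nu F<\infty$, we ask that the savings from a fresh start equal its extra cost:
\begin{equation}\label{eq:root}
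\Phi_\gamma(\lambda):=\gamma\big(\lambda-\nu F+\langle u\rangle\big)=\Delta G.
\end{equation}

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:det} hold, $\nu F<\infty$ and $\gamma\in(0,1]$. Suppose that $\lambda$ solves (\ref{eq:root}) and that $u$ is bounded. Put $g:=G(n)+\gamma\lambda$. Then, for all $\pi$, $s$ and $N$,
\begin{equation}\label{eq:key}
B_N^\pi(s)\ge g\sum_{t=0}^{N-1}\gamma^t-u(s)+\gamma^N\EE^\pi_su(S_N),
\end{equation}
with equality for $\pi=\varphi_\lambda$.
\end{lemma}
\smallskip
\begin{proof}
For $s=(x,k)$, let
\[
D(s,n):=\gamma\big(f(x,k+1)-\lambda\big)^+,\qquad D(s,r):=u(s).
\]
We claim that
\begin{equation}\label{eq:id}
b(s,a)=g-u(s)+\gamma(Qu)(s,a)+D(s,a).
\end{equation}
For $a=r$ this reads $G(r)+\gamma\nu F=g+\gamma\langle u\rangle$, which is (\ref{eq:root}). For $a=n$, put $y:=f(x,k+1)$. By (\ref{eq:u}),
\[
u(x,k)-\gamma u(x,k+1)=\gamma(\lambda-y)^+,
\]
so (\ref{eq:id}) reduces to $y=\lambda-(\lambda-y)^++(y-\lambda)^+$. This holds for every $y\in[0,\infty]$.

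Clearly $D\ge0$. Moreover, $D(s,\varphi_\lambda(s))=0$. Indeed, if $y<\lambda$ then $D(s,n)=0$, while if $y\ge\lambda$ then every term of (\ref{eq:u}) vanishes, because $f(x,\cdot)$ is nondecreasing. Now evaluate (\ref{eq:id}) at $(S_t,A_t)$, multiply by $\gamma^t$, take expectations and sum over $t<N$. Since $\EE^\pi_s(Qu)(S_t,A_t)=\EE^\pi_su(S_{t+1})$ is finite, the terms containing $u$ telescope, and both assertions follow.
\end{proof}

\subsection{Existence of an optimal threshold policy}

The next theorem contains \cite[Theorem 1]{APZ26}. Relation (\ref{eq:tie}) shows that our $k^\star_\gamma$ is the very index defined there, with ties resolved in favor of restarting.

\medskip
\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass:det} hold and $\gamma\in(0,1]$. There is a $\gamma$-discounted optimal threshold policy whose threshold satisfies $k\ge k^\star_\gamma(x)$ if and only if
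\begin{equation}\label{eq:tie}
G(r)+\gamma\langle V_\gamma\rangle\le G(n)+\gamma V_\gamma(x,k+1).
\end{equation}
If $\gamma<1$ and $\nu F<\infty$, then (\ref{eq:root}) has a unique root $\lambda_\gamma$, and with $\lambda=\lambda_\gamma$,
\begin{equation}\label{eq:V}
k^\star_\gamma=\kappa_{\lambda},\qquad V_\gamma=f-u+\frac{g}{1-\gamma}.
\end{equation}
\end{theorem}
\smallskip
\begin{proof}
The right-hand side of (\ref{eq:shift}) lies between two consecutive partial sums of the series for $V_\gamma^\pi(s)$. Hence
\begin{equation}\label{eq:VB}
V^\pi_\gamma=f+\lim_{N\to\infty}B^\pi_N .
\end{equation}

\noindent\emph{Case 1: $\gamma<1$ and $\nu F<\infty$.}
Here $0\le u\le\lambda^+/(1-\gamma)$, and $u(s)$ is nondecreasing in $\lambda$ with Lipschitz constant at most $1/(1-\gamma)$. Thus $\Phi_\gamma$ is continuous and increases with slope at least $\gamma$, so (\ref{eq:root}) has exactly one root. Letting $N\to\infty$ in Lemma~\ref{lem:key} gives the optimality of $\varphi_{\lambda_\gamma}$ and (\ref{eq:V}). By (\ref{eq:id}) and (\ref{eq:V}), inequality (\ref{eq:tie}) means $D(s,r)\le D(s,n)$, which holds exactly when $f(x,k+1)\ge\lambda_\gamma$.

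\smallskip
In the two remaining cases the thresholds $0$ and $\infty$ suffice. Let
\[
{\bf X}_0:=\Big\{x:\sum_{t\ge0}\gamma^t\big(f(x,t)+G(n)\big)<\infty\Big\}.
\]
As $f(x,\cdot)$ is nondecreasing, never restarting from $(x,k)$ has finite cost if and only if $x\in{\bf X}_0$. Let $\psi$ be the policy with threshold $\infty$ on ${\bf X}_0$ and $0$ elsewhere.

\smallskip
\noindent\emph{Case 2: $\nu F=\infty$.}
A policy that restarts with positive probability has infinite cost. So never restarting is optimal on ${\bf X}_0$, all policies have infinite cost off ${\bf X}_0$, and $\psi$ is optimal. The left-hand side of (\ref{eq:tie}) is infinite, and the right-hand side is infinite exactly off ${\bf X}_0$.

\smallskip
\noindent\emph{Case 3: $\gamma=1$ and $\nu F<\infty$.}
Each restart is charged $\beta:=G(r)+\nu F$ in (\ref{eq:VB}). If $\beta=0$, always restarting attains the lower bound $f$, the left-hand side of (\ref{eq:tie}) is zero, and we take $k_1^\star\equiv0$.

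Let $\beta>0$. On ${\bf X}_0$, the nonnegative sequence $f(x,t)+G(n)$ is nondecreasing and summable, hence zero, so $\psi$ costs nothing. For $x\notin{\bf X}_0$, draw the successive restart states $Z_1,Z_2,\dots$ in advance and put $T:=\inf\{i:Z_i\in{\bf X}_0\}$. A path with fewer than $T$ restarts has infinite cost. By (\ref{eq:VB}), every policy therefore costs at least $f(x,k)+\beta\EE T$, and this is the cost of $\psi$. Finally, the left-hand side of (\ref{eq:tie}) equals $\beta+(1-\nu({\bf X}_0))\beta\EE T=\beta\EE T>0$. The right-hand side is zero on ${\bf X}_0$ and at least $\beta\EE T$ elsewhere.
\end{proof}

\subsection{Dependence of the threshold on the state}

With the thresholds known explicitly, \cite[Theorem 2]{APZ26} can be read off.

\medskip
\begin{theorem}\label{thm:mono}
Let Assumption~\ref{ass:det} hold and let ${\bf X}$ be partially ordered. Suppose that $F$ is nondecreasing and that $P$ maps bounded measurable nondecreasing functions to nondecreasing functions. Then $\kappa_\lambda$, for every $\lambda\in\mathbb R$, and $k^\star_\gamma$, for every $\gamma\in(0,1]$, are nonincreasing on ${\bf X}$.
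\end{theorem}
\smallskip
\begin{proof}
Each $P^k\min\{F,N\}$ is nondecreasing, and so is its limit $f(\cdot,k)$ as $N\to\infty$. By (\ref{eq:kappa}), $\kappa_\lambda$ is nonincreasing. Also, any point below a point of ${\bf X}_0$ lies in ${\bf X}_0$, so the threshold of $\psi$ is nonincreasing. In every case $k^\star_\gamma$ is one of these thresholds or is identically zero.
\end{proof}

\section{Threshold policies for the average cost}

In this section we deduce the main theorem from Lemma~\ref{lem:key} with $\gamma=1$. Afterwards we recover the uniform estimates of \cite{APZ26}, although the proof no longer needs them.

\subsection{Optimality of a bounded threshold}\label{sec:avg}

The two additional assumptions of \cite{APZ26} are as follows.

\smallskip
\begin{assumption}[Geometric ergodicity]\label{ass:geo}
For some $L\in\mathbb R$, $C<\infty$ and $\rho\in(0,1)$, we have $|f(x,k)-L|\le C\rho^k$ on ${\bf S}$.
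\end{assumption}
\smallskip
\begin{assumption}[Dominating transient gain]\label{ass:gain}
We have $\Delta G>0$ and, for some $m\in\mathbb N_0$ and $\eta>0$,
\[
\sum_{j=0}^m\big(L-\nu P^jF\big)\ge\Delta G+\eta .
\]
\end{assumption}
\smallskip

\begin{theorem}\label{thm:avg}
Let Assumptions \ref{ass:det}--\ref{ass:gain} hold, and put
\[
\varepsilon:=\frac{\eta}{m+1},\qquad K:=\min\{k\in\mathbb N_0:C\rho^{k+1}\le\varepsilon\}.
\]
Then $\Phi_1(\lambda)=\Delta G$ has a root $\lambda_1\le L-\varepsilon$. The threshold policy $\varphi_{\lambda_1}$ is average optimal, its threshold is at most $K$ at every $x\in{\bf X}$, and $J\equiv G(n)+\lambda_1$.
\end{theorem}
\smallskip
\begin{proof}
Take $\gamma=1$ and $\lambda\le L-\varepsilon$. By Assumption~\ref{ass:geo}, $f$ is bounded and $f(x,j)\ge L-\varepsilon\ge\lambda$ for all $x$ and all $j>K$. Hence $\kappa_\lambda\le K$, and only the terms with $j\le K$ contribute to (\ref{eq:u}). It follows that $u$ is bounded and that $\Phi_1$ is $(K+1)$-Lipschitz on $(-\infty,L-\varepsilon]$.

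For $\lambda\le0$ we have $\Phi_1(\lambda)=\lambda-\nu F$, which tends to $-\infty$ with $\lambda$. At the other end, keeping the terms with $j\le m$ in (\ref{eq:u}) and using $y^+\ge y$ and Assumption~\ref{ass:gain}, we get
\[
\Phi_1(L-\varepsilon)\ge\sum_{j=0}^m\big(L-\varepsilon-\nu P^jF\big)\ge\Delta G.
\]
The intermediate value theorem gives the root $\lambda_1$.

Since $f$ is bounded, (\ref{eq:shift}) shows that $J^\pi=\limsup_N B_N^\pi/N$. Divide (\ref{eq:key}) by $N$ and let $N\to\infty$. As $u$ is bounded, $J^\pi(s)\ge G(n)+\lambda_1$ for all $\pi$ and $s$, with equality for $\pi=\varphi_{\lambda_1}$.
\end{proof}

\medskip
\begin{remark}
Theorem~\ref{thm:avg} contains \cite[Theorem 5]{APZ26}, including its bound on the threshold. That bound is $\min\{t\in\mathbb N_0:C\rho^t\le\varepsilon\gamma_0^m/4\}$ for a suitable $\gamma_0\in(0,1)$, which is at least our $K$. In the setting of Theorem~\ref{thm:mono}, the average optimal threshold $\kappa_{\lambda_1}$ is also nonincreasing in $x$.
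\end{remark}

\subsection{Uniform bounds for the discounted problems}

\begin{theorem}\label{thm:unif}
(a) Let Assumptions \ref{ass:det}--\ref{ass:gain} hold. Take $\gamma_0\in(0,1)$ so close to $1$ that $(1-\gamma_0)\Delta G\le\gamma_0\delta_0/2$, where $\delta_0:=\eta\gamma_0^m/(m+1)$. Then, for all $\gamma\in[\gamma_0,1)$ and $x\in{\bf X}$,
\[
k^\star_\gamma(x)\le\min\{k\in\mathbb N_0:C\rho^{k+1}\le\delta_0/2\}.
\]
(b) Let Assumption~\ref{ass:det} hold, $F$ be bounded and $\gamma\in(0,1)$. If $k^\star_\gamma<\bar K$ on ${\bf X}$ for an integer $\bar K$, then
\[
\sup_{\bf S}V_\gamma-\inf_{\bf S}V_\gamma\le\bar K\|F\|_\infty .
\]
\end{theorem}
\smallskip
\begin{proof}
(a) Put $\sigma:=\sum_{j=0}^m\gamma^j$, so that $\gamma^{m+1}=1-(1-\gamma)\sigma$ and $\gamma^m\eta\ge\sigma\delta_0$. Since $f(x,j)$ increases to $L$, we have $L-\nu P^jF\ge0$. Truncating (\ref{eq:u}) as before,
\begin{align*}
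\Phi_\gamma(L-\delta_0/2)
&\ge\gamma\sum_{j=0}^m\gamma^j\big(L-\nu P^jF-\delta_0/2\big)\\
&\ge\gamma^{m+1}(\Delta G+\eta)-\gamma\sigma\delta_0/2\\
&\ge\Delta G+\sigma\big(\gamma\delta_0/2-(1-\gamma)\Delta G\big).
\end{align*}
The last bracket is nonnegative for $\gamma\ge\gamma_0$. Thus $\lambda_\gamma\le L-\delta_0/2$, and the claim follows from (\ref{eq:kappa}), (\ref{eq:V}) and Assumption~\ref{ass:geo}.

(b) We have $\lambda_\gamma\le f(x,\bar K)\le\|F\|_\infty$ for all $x$. So (\ref{eq:u}) has at most $\bar K-1$ nonzero terms, and $0\le u\le(\bar K-1)\|F\|_\infty$. Now use (\ref{eq:V}) and $0\le f\le\|F\|_\infty$.
\end{proof}
\smallskip

Part (a) implies \cite[Theorem 3]{APZ26}. Part (b) implies \cite[Theorem 4]{APZ26}, since for $\gamma\le\gamma_0$ one has directly $0\le V_\gamma\le(\|F\|_\infty+\max_aG(a))/(1-\gamma_0)$.

\end{document}
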